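# A Deterministic N·Poly(log N)-Time Algorithm for LP-Type Problems in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every LP-type problem with $n$ constraints and fixed combinatorial dimension $d$ is shown to be solvable deterministically with $O(n\log^c n)$ violation tests and other operations, where $c$ depends only on $d$. The algorithm has access to the problem only through these tests, and it requires neither bounded VC-dimension nor nondegeneracy. At unit cost per test it can be run in poly-logarithmic time on $n$ processors. If only rounds of tests are counted, a constant number of rounds suffices with $O(n^{1+\epsilon})$ tests for any fixed $\epsilon>0$, and $O((\log\log n)^2)$ rounds suffice with $n^{1+o(1)}$ tests.

## 1. Introduction

Linear programming with a fixed number $d$ of variables can be solved in linear time, both deterministically [19] and by random sampling [10]. Sampling is also very effective in parallel [4]. Ajtai and Megiddo [2] showed that expander graphs can take its place, and obtained a deterministic $n$-processor algorithm with $O((\log\log n)^d)$ arithmetic steps (see also [15]). The deterministic algorithms use the geometry of hyperplanes. Clarkson's randomized algorithm [10] does not. It solves all the *LP-type problems* of Sharir and Welzl [20; 18] in fixed dimension, with an expected $O(n)$ tests of whether a constraint violates a small set of constraints. It is natural to ask how much of this generality is due to randomness.

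Chazelle and Matoušek [9] derandomized Clarkson's algorithm in linear time under an additional assumption, and Chan [8] improved the dependence on $d$. The assumption is that the intersections of the sets of violators with any set $A$ of constraints can be listed in time polynomial in $|A|$. It forces bounded VC-dimension, and it can fail already when the constraints are arbitrary convex sets in the plane. Without it, enumeration takes $O(n^{d+1})$ tests, and we know of no published deterministic bound in which the exponent of $n$ is independent of $d$. The closest work concerns the related model of unique sink orientations of grids [7; 21]. For $n$ coordinates, the bounds of [21] are $O(n2^{2\sqrt{\log n}})$ edge queries in two dimensions and $O(n^{\lceil d/2\rceil})$ vertex queries in $d$ dimensions.

In this paper we show that, for fixed $d$, randomness saves at most a poly-logarithmic factor. Every LP-type problem can be solved deterministically from violation tests alone in $O(n\log^c n)$ time, where $c=c(d)$ (Theorem 5.3). The same algorithm takes poly-logarithmic time on $n$ processors (Theorem 6.2). In a model that counts only rounds of tests, as in [22; 2], it takes $O((\log n/\log r)^2)$ rounds and $O(n(r\log n)^c)$ tests, for any integer $2\le r\le n$ (Theorem 6.1). We note that the bound is not linear, that our constant $c$ is large, and that for explicitly given linear inequalities the earlier algorithms remain faster.

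We follow [1; 2] in placing an expander where a random choice would be made. In section 3 we construct a nearly linear number of small sets of constraints with the following property: if most of these sets have value at most $t$, then so does a single set containing almost all the constraints. In section 4 we use them to find a set that behaves like a random sample with respect to every threshold $t$ at once. In section 5 we show that $d+1$ such sets, chosen in succession, have a basis with few violators. Clarkson's reweighting then completes the algorithm.

## 2. Preliminaries

We begin with the standard facts about LP-type problems. Logarithms are to base 2, and the constants in $O(\cdot)$ may depend on the fixed integer $d\ge1$.

**Definition 2.1.** An *LP-type problem* consists of a finite set $H$ of *constraints* and a map $w$ from the subsets of $H$ to a linearly ordered set, such that for all $F\subseteq G\subseteq H$ and $h\in H$:

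(i) $w(F)\le w(G)$;

(ii) if $w(F)=w(G)<w(G\cup\{h\})$, then $w(F)<w(F\cup\{h\})$.

A constraint $h$ *violates* $G$ if $w(G\cup\{h\})>w(G)$, and $V(G)$ denotes the set of violators of $G$. The problem has *dimension at most $d$* if every $G$ has a subset $B$ with $|B|\le d$ and $w(B)=w(G)$. We call any such $B$ a *basis* of $G$. To *solve* the problem is to find a basis of $H$.

A *violation test* receives a set $B$ of at most $d$ constraints and a constraint $h$, and tells whether $h\in V(B)$. The algorithm is given $d$ and $n=|H|\ge2$, and never sees the values of $w$. We charge one unit for a test and for an operation on $O(\log n)$-bit integers. A *round* is a batch of tests whose choice depends only on the answers in earlier rounds.

**Remark 2.2.** In [20] tests are allowed only for inclusion-minimal bases, and there is a second primitive that computes such a basis after a constraint is added. One of our tests takes $O(1)$ of these operations: start from the empty set and keep adding violators from $B$, which raises the value fewer than $2^d$ times. Conversely, a basis can be made minimal with $O(1)$ of our tests. Some authors assume (ii) only above a bottom value $-\infty$, and supply an initial basis $B_0$ of larger value. In that case we work with $G\mapsto w(B_0\cup G)$.

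**Proposition 2.3.** *In an LP-type problem of dimension at most $d$:*

(i) *if $F\subseteq G$ and $w(F)=w(G)$, then $V(F)=V(G)$;*

(ii) *the set $H\setminus V(G)$ contains $G$ and has value $w(G)$;*

(iii) *if $V(G)\ne\emptyset$, then $V(G)$ meets every basis of $H$.*

*Proof:* In (i), the two inclusions follow from the two axioms. For (ii), add the nonviolators to $G$ one at a time. By (i), neither the value nor the set of violators changes. For (iii), if $H\setminus V(G)$ contains a basis of $H$, then $w(G)=w(H)$ by (ii), so $G$ has no violators. ∎

Thus, a subset $B\subseteq G$ with $|B|\le d$ is a basis of $G$ if and only if no element of $G$ violates it. One round of at most $(|G|+1)^{d+1}$ tests therefore determines a basis of every subset of $G$.

We shall often treat a group of constraints as a single constraint. For a map $\varphi$ from a finite set $X$ to the subsets of $H$, write $\varphi(R)=\bigcup_{x\in R}\varphi(x)$.

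**Proposition 2.4.** *If $(H,w)$ has dimension at most $d$ and $C\subseteq H$, then $w'(R)=w(C\cup\varphi(R))$ defines an LP-type problem of dimension at most $d$ on $X$.*

*Proof:* The first axiom is clear. By Proposition 2.3(ii), $x$ violates $R$ if and only if $\varphi(x)$ meets $V(C\cup\varphi(R))$. The second axiom now follows from Proposition 2.3(i). Finally, a basis of $C\cup\varphi(R)$ lies in $C\cup\varphi(R')$ for some $R'\subseteq R$ with $|R'|\le d$. ∎

**Definition 2.5.** A *$d$-complex* on $X$ is a family $Y=\{R\subseteq X\mid w(R)\le t\}$, where $(X,w)$ is an LP-type problem of dimension at most $d$ and $t\ge w(\emptyset)$. Its members are called *faces*. The *deficiency* of a probability distribution $\mu$ on $X$ is
$$\mathrm{def}_Y(\mu)=\min_{F\in Y}\mu(X\setminus F).$$
The deficiency of a nonempty subset of $X$ is that of the uniform distribution on it.

Subsets of faces are faces. By Proposition 2.4, restricting a $d$-complex to a subset, or replacing its points by groups of points, gives a $d$-complex again.

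The next inequality is a form of the sampling lemma [10; 14]. It may also be read as a fractional Helly theorem [16].

**Proposition 2.6.** *If $x_1,\ldots,x_s$ are drawn independently from $\mu$, then*
$$\mathrm{def}_Y(\mu)\le \frac ds+\Pr[\{x_1,\ldots,x_s\}\notin Y].$$

*Proof:* Let $R=\{x_1,\ldots,x_s\}$ and draw one more point $x_{s+1}$. A basis of the $s+1$ points is covered by at most $d$ indices, and a point with any other index does not violate the remaining $s$ points. By symmetry, the expectation of $\mu(V(R))$ is at most $d/(s+1)$. If $R$ is a face, then so is $X\setminus V(R)$, and hence $\mathrm{def}_Y(\mu)\le\mu(V(R))$. Otherwise we use $\mathrm{def}_Y(\mu)\le1$. Taking expectations gives the claim. ∎

Gabber and Galil [12] construct explicit graphs of bounded degree on $m^2$ vertices, for every $m$, with the following property for an absolute constant $\kappa>0$. Every set $Z$ of at most half the vertices has, together with its neighbors, at least $(1+\kappa)|Z|$ vertices. As in [2], we use powers of these graphs. Write $[m]=\{1,\ldots,m\}$.

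**Proposition 2.7.** *There is an absolute constant $c_0$ such that for every power of two $b$ and every $0<\eta\le1/2$, there are explicit sets $\Gamma(v)\subseteq[b]$ $(v\in[b])$ with the following properties.*

(i) *Each set has at most $\eta^{-c_0}$ points, and each point lies in at most $\eta^{-c_0}$ sets.*

(ii) *The union of any $b/2$ or more of the sets misses at most $\eta b$ points.*

*Proof:* If $b$ is a square, let $\Gamma(v)$ be the ball of radius $\rho=\lceil\log_{1+\kappa}(1/\eta)\rceil$ around $v$. Property (i) follows from the degree bound. The $\rho$-neighborhood of a set of more than $\eta b$ vertices has more than $b/2$ vertices, so it contains one of the chosen centers. This proves (ii). If $b$ is not a square, take the construction for $b/2$ and double every point and every set. ∎

## 3. A sparse family of test sets

Proposition 2.6 yields a large face when most $s$-tuples are faces, but there are too many $s$-tuples to examine. We first show that in a product set it is enough to know about tuples that share a coordinate. Let
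$$s=8d,\qquad u=s^2,\qquad a=s^u,\qquad \alpha=\frac1{16s^3}.$$
Suppose $X=X_0\times X_1\times\cdots\times X_a$, where $|X_1|=\cdots=|X_a|=m$. A *slice* is a set of the form $\{x\in X\mid x_i=z\}$ with $1\le i\le a$ and $z\in X_i$. There are $am$ slices.

**Proposition 3.1.** *Let $Y$ be a $d$-complex on $X$. If the average deficiency of the slices is at most $2\alpha$, then $\mathrm{def}_Y(X)\le1/2$.*

*Proof:* Let $T$ be a matrix whose $s$ rows, indexed by $\mathbb Z_s$, are independent uniform points of $X$. For $\sigma\in\mathbb Z_s^{a+1}$, let $y(\sigma)\in X$ be the point whose $i$th coordinate is taken from row $\sigma_i$ $(i=0,\ldots,a)$. For a fixed $T$, let $\mu_T$ be the distribution of $y(\sigma)$ when $\sigma$ is uniform. We shall sample from $\mu_T$ in two ways.

First, choose $\sigma^1,\ldots,\sigma^u$ uniformly, independently of each other and of $T$. Let $J$ be the set of coordinates $i\in[a]$ in which all of them agree. Then
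$$\Pr[J=\emptyset]=(1-s^{1-u})^a\le e^{-s}.$$
If $J\ne\emptyset$, choose $i$ uniformly from $J$. By symmetry, $i$ is then uniform in $[a]$.

Condition on the $\sigma^j$'s and on $i$. The points $y(\sigma^1),\ldots,y(\sigma^u)$ have a common $i$th coordinate $z$, which is uniform in $X_i$. Given $z$, each of these points is uniform in the slice $\{x_i=z\}$, because its other coordinates come from other columns of $T$. Fix in advance, for every slice, a face attaining its deficiency. Averaging over $i$ and $z$, the probability that one of our $u$ points lies outside the face fixed for their slice is at most $2\alpha u$. Proposition 2.6, applied to $\mu_T$ and averaged over $T$, now gives
$$\mathrm E[\mathrm{def}_Y(\mu_T)]\le\frac du+e^{-s}+2\alpha u\le\frac3{8s}.$$

Second, choose a single uniform $\sigma$, independent of $T$, and consider the $s$ points
$$y(\sigma+(j,\ldots,j))\qquad(j\in\mathbb Z_s).$$
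Given $T$, each of them has distribution $\mu_T$. Hence, with probability at least $1-s\cdot3/(8s)=5/8$, they all lie in a face attaining $\mathrm{def}_Y(\mu_T)$. On the other hand, given $\sigma$, these points use every entry of $T$ exactly once, so they are independent and uniform in $X$. A second application of Proposition 2.6 gives
$$\mathrm{def}_Y(X)\le d/s+3/8=1/2.\qquad∎$$

The argument is in the spirit of [3], where selection lemmas are derived from the fractional Helly property. We now iterate it, using an expander at each level to bring the deficiency from $1/2$ back to $\alpha$.

Let $g=\alpha^{-c_0}$. Define $h(\ell)=0$ for $0\le\ell<a$, and $h(\ell)=1+h(\ell-\lfloor\ell/a\rfloor)$ for $\ell\ge a$. In the latter case $\lfloor\ell/a\rfloor\ge\ell/(2a)$, so
$$h(\ell)\le1+2a\ln(\ell+2).$$
In a sequence of sets, repeated members are counted with multiplicity.

**Proposition 3.2.** *Let $b=2^\ell$ and $h=h(\ell)$. There is an explicit sequence $\mathcal F_\ell$ of $a^hb$ subsets of $[b]$ such that:*

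(i) *each member has at most $2^ag^h$ points, and each point lies in at most $2^a(ag)^h$ members;*

(ii) *if $Y$ is a $d$-complex on $[b]$, and the fraction of members that are not faces is at most $\alpha^{h+1}$, then $\mathrm{def}_Y([b])\le\alpha$.*

*Proof:* For $\ell<a$, take $b$ copies of $[b]$.

For $\ell\ge a$, take the sets $\Gamma(v)$ of Proposition 2.7 with $\eta=\alpha$. Identify their index set $X$ with $\{0,1\}^\ell$. Split the bits into $a$ groups of $\lfloor\ell/a\rfloor$ bits and a remainder, which serves as coordinate 0. Each of the $am$ slices has $b/m=2^{\ell'}$ points, where $m=2^{\lfloor\ell/a\rfloor}$ and $\ell'=\ell-\lfloor\ell/a\rfloor$. Place a copy of $\mathcal F_{\ell'}$ on each slice, and replace each of its members $R$ by $\Gamma(R)$.

The resulting sequence has $am\cdot a^{h-1}b/m=a^hb$ members. The bound on their size is multiplied by $g$. A point lies in at most $g$ sets $\Gamma(v)$ and each $v$ lies in $a$ slices, so the second bound in (i) is multiplied by $ag$.

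For (ii), consider the $d$-complex $Y'=\{R\subseteq X\mid\Gamma(R)\in Y\}$. Call a slice bad if more than a fraction $\alpha^h$ of the members placed on it are not faces of $Y'$. At most a fraction $\alpha$ of the slices are bad. By induction, the other slices have deficiency at most $\alpha$. The average deficiency is thus at most $2\alpha$. By Proposition 3.1, $Y'$ has a face $R$ with $|R|\ge b/2$. Then $\Gamma(R)$ is a face of $Y$ that misses at most $\alpha b$ points. ∎

**Theorem 3.3.** *There is a constant $c_1=c_1(d)$ with the following property. Let $b$ be a power of two, $0<\eta\le1/2$, and $\lambda\ge(2+\log b)^{c_1}$. In time $b(\lambda/\eta)^{O(1)}$ one can construct at most $\lambda b$ subsets of $[b]$, called test sets, such that:*

(i) *each test set has at most $\lambda\eta^{-c_0}$ points, and each point lies in at most $\lambda\eta^{-c_0}$ test sets;*

(ii) *if $Y$ is any $d$-complex on $[b]$, and at most $b/\lambda$ test sets are not faces, then $Y$ has a face with at least $(1-\eta)b$ points.*

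*Proof:* Let $b=2^\ell$ and $h=h(\ell)$. By the bound on $h$, we can choose $c_1$ so that $(2+\ell)^{c_1}$ is at least both $2^a(ag)^h$ and $\alpha^{-h-1}$. Take the sets $\Gamma(v)$ of Proposition 2.7 for the given $\eta$, and let the test sets be $\Gamma(R)$ for $R\in\mathcal F_\ell$. The bound on their number and property (i) follow from Proposition 3.2.

In (ii), the fraction of test sets that are not faces is at most $1/\lambda\le\alpha^{h+1}$. So the complex $\{R\mid\Gamma(R)\in Y\}$ has deficiency at most $\alpha\le1/2$, and Proposition 2.7(ii) applies.

A test set is specified by $h$ successive choices of a slice and an index in the base case. It is listed by $h+1$ expansions along the sets $\Gamma$, in time $(\lambda/\eta)^{O(1)}$. ∎

**Remark 3.4.** The theorem gives a sparse form of Helly's theorem. Let $b$ convex sets in $\mathbb R^{d-1}$ be given, where $d\ge2$. *If all but $b/\lambda$ of the test sets index subfamilies with a common point, then all but $\eta b$ of the convex sets have a common point.* Indeed, choose a point in each nonempty intersection of a subfamily, and replace each set by the convex hull of the chosen points it contains. Let $w(G)$ be the lexicographically least point of a fixed large box that lies in all members of $G$, or $+\infty$ if there is none. By Helly's theorem this is an LP-type problem of dimension at most $d$ (see [5]), and the intersecting subfamilies form a $d$-complex. Sparse selection theorems of a related kind, for simplices spanned by points, appear in [11].

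## 4. A substitute for random sampling

Theorem 3.3 does not say that any test set has few violators. It speaks about values, which the algorithm cannot even compare. In this section we use it only in the analysis, and for all thresholds simultaneously.

Let $(H,w)$ be the given problem, and fix an integer $r$ with $2\le r\le n$. For the sequential algorithm $r=2$. Let $N$ be the power of two with $2n\le N<4n$, and put
$$k=d(d+1),\qquad\lambda=(2+\log 2N)^{c_1}.$$
Let $\Lambda$ be the least power of two that is at least $\max\{k\lambda,\,r,\,16d,\,\log N\}$, and let $\delta=\Lambda^{-2}$. Note that $\Lambda=O(r(\log n)^{O(1)})$.

Throughout the section we are given a collection $\mathcal C$ of at most $d+1$ subsets of $H$, each of size at most $dk$. A *$\mathcal C$-complex* is a $d$-complex of the form
$$Y=\{F\subseteq H\mid w(C\cup F)\le t\}\qquad(C\in\mathcal C,\ t\ge w(C)).$$

**Definition 4.1.** A *kernel* of $G\subseteq H$ is a subset $K\subseteq G$ such that $|K|\le k$ and $w(C\cup K)=w(C\cup G)$ for all $C\in\mathcal C$.

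A kernel is obtained by taking a basis of each $C\cup G$ and collecting the elements of these bases that lie in $G$. In every $\mathcal C$-complex, $K$ is a face if and only if $G$ is. One round of $(|G|+2)^{O(1)}$ tests determines a kernel of every subset of $G$.

A *list* is a sequence whose length is a power of two and whose positions are either blank or hold a constraint. Repetitions are allowed. For a list $L$ and $F\subseteq H$, let $\mathrm{out}(L,F)$ be the fraction of all positions of $L$ that hold a constraint outside $F$. Put
$$\mathrm{def}_Y(L)=\min_{F\in Y}\mathrm{out}(L,F).$$

### 4.1 Skimming a list

For $d=1$, the following procedure removes a small part of a list that includes nearly all of its very largest elements.

**Proposition 4.2.** *Let $L$ be a list of length $m\le2N$. Let $\gamma\le1/2$ be a power of $1/2$ with $\gamma m\ge\Lambda$, and let $0<\eta\le1/2$. In one round and time $m(\Lambda/(\gamma\eta))^{O(1)}$, one can select at most $\gamma m$ positions of $L$ with the following property. Let $L^+$ be the list of the selected entries, padded with blanks to length $\gamma m$. Let $L^-$ be $L$ with the selected positions made blank. Then for every $\mathcal C$-complex $Y$,*
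$$\mathrm{def}_Y(L^+)\le\delta\quad\Longrightarrow\quad\mathrm{def}_Y(L^-)\le\eta.$$

*Proof:* Cut $L$ into $b=\gamma m/\Lambda$ blocks of $\Lambda/\gamma$ positions each. Apply Theorem 3.3 to the set of blocks, and let $R_1,R_2,\ldots$ be the sets of positions covered by the test sets, in any order. For $j=1,2,\ldots$, consider the positions of $R_j$ that have not yet been selected. Compute a kernel of the constraints they hold, and select one of these positions for each element of the kernel. Call the set of newly selected positions $K_j$.

At most $k\lambda b\le\Lambda b=\gamma m$ positions are selected. Each $R_j$ has at most $\lambda\eta^{-c_0}\Lambda/\gamma$ positions. The tests that determine kernels of all its subsets can be made in advance, for all $j$ in one round. This proves the bounds on rounds and time.

Suppose $F\in Y$ and $\mathrm{out}(L^+,F)\le\delta$. Then at most $\delta\gamma m=b/\Lambda\le b/\lambda$ selected positions hold constraints outside $F$. Since the sets $K_j$ are disjoint, for all but $b/\lambda$ indices $j$ the constraints in $K_j$ belong to $F$ and so form a face. For such a $j$, the constraints that were still unselected in $R_j$ when it was processed also form a face. Hence, so do the constraints that $L^-$ holds in $R_j$.

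Assign to each block the set of constraints that $L^-$ holds in it. By Proposition 2.4, $Y$ induces a $d$-complex on the blocks, and we have shown that at most $b/\lambda$ test sets are not faces of it. By Theorem 3.3, the constraints of $L^-$ in some $(1-\eta)b$ or more blocks form a face of $Y$. ∎

We call this procedure *skimming with parameters $(\gamma,\eta)$*. The lists $L$ and $L^-$ differ in at most a fraction $\gamma$ of their positions, so
$$\mathrm{def}_Y(L^+)\le\delta\quad\Longrightarrow\quad\mathrm{def}_Y(L)\le\gamma+\eta.\tag{1}$$
The entries of $L^+$ come from distinct positions of $L$, so for every $F$,
$$\mathrm{out}(L^+,F)\le\mathrm{out}(L,F)/\gamma.\tag{2}$$

### 4.2 Selecting a sample

Let $\epsilon'$ be much smaller than $\epsilon$. A random sample of size well between $1/\epsilon$ and $1/\epsilon'$ is likely to meet a given set of density $\epsilon$ and to avoid a given set of density $\epsilon'$. The next proposition provides the two consequences of this that we need.

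**Proposition 4.3.** *Let $L$ be a list of length $N$, let $\epsilon\le1/2$ be a power of $1/2$, and let $\epsilon'=\epsilon^2\delta^3/128$. In $O(\log_r n)$ rounds and time $n(\Lambda/\epsilon)^{O(1)}$, one can find a set $S$ of at most $k$ constraints such that for every $\mathcal C$-complex $Y$:*

(i) *if $S\in Y$, then $\mathrm{def}_Y(L)\le\epsilon$;*

(ii) *if $\mathrm{def}_Y(L)\le\epsilon'$, then there is a face $F\supseteq S$ with $\mathrm{out}(L,F)\le\epsilon$.*

*Proof:* Put
$$\gamma=\delta/4,\qquad\theta=\epsilon\delta/8,\qquad\beta=\delta\gamma\theta,$$
so that $\epsilon'=\beta\epsilon/4$. If $N<1/\beta$, let $S$ be a kernel of all the constraints in $L$. Then (i) is clear, and (ii) holds because $\epsilon'<1/N$. Assume now that $N\ge1/\beta$.

We construct shrinking lists $A_i$ of candidates, together with lists $M_i$ of length $N$ that differ little from $L$. Let $M_0=L$, and let $A_0=L^+$, where $L$ is skimmed with parameters $(\epsilon/2,\epsilon/2)$. As long as $|A_i|\ge1/\beta$, perform the following two steps.

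(a) Skim $A_i$ with parameters $(\gamma,\gamma)$, and let $A'=A_i^+$.

(b) Let $P$ be the list of length $2N$ consisting of $N/|A'|$ copies of $A'$ followed by $M_i$. Skim $P$ with parameters $(\theta,\beta/4)$. Let $M_{i+1}$ be the second half of $P^-$. Obtain $A_{i+1}$ from $A'$ by blanking every position more than half of whose copies were selected.

The length condition of Proposition 4.2 holds in all three uses, since $\epsilon/(2\beta)$, $\gamma/\beta$ and $2\theta/\beta$ are all at least $\Lambda$. We have $|A_{i+1}|=\gamma|A_i|$ and $\gamma\le1/r$. So the process stops at a list $A_q$ with $|A_q|<1/\beta$, where $q\le\log_rN\le\Lambda$. Let $S$ be a kernel of the constraints in $A_q$. The bounds on rounds and time follow from Proposition 4.2.

Step (b) selects at most $2\theta N$ positions. Hence $M_{i+1}$ differs from $M_i$ in at most a fraction $2\theta$ of the positions, and $A_{i+1}$ differs from $A'$ in at most a fraction $4\theta$. Fix a $\mathcal C$-complex $Y$.

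We first prove (i). Suppose $\mathrm{def}_Y(A_{i+1})\le\delta/2$. Then $\mathrm{def}_Y(A')\le\delta/2+4\theta\le\delta$, and (1) gives $\mathrm{def}_Y(A_i)\le2\gamma=\delta/2$. If $S\in Y$, then $\mathrm{def}_Y(A_q)=0$, so by backward induction $\mathrm{def}_Y(A_0)\le\delta/2$. One more use of (1) gives $\mathrm{def}_Y(L)\le\epsilon$.

For (ii), we show that for every $i$ there is a face $F_i$ with
$$\mathrm{out}(A_i,F_i)+\mathrm{out}(M_i,F_i)\le\beta.\tag{3}$$
Let $F_0$ attain $\mathrm{def}_Y(L)$. By (2), the left side for $i=0$ is at most $(2/\epsilon+1)\epsilon'\le\beta$.

Suppose (3) holds for some $i<q$. By (2),
$$\mathrm{out}(P,F_i)=\tfrac12\bigl(\mathrm{out}(A',F_i)+\mathrm{out}(M_i,F_i)\bigr)\le\beta/\gamma=\delta\theta.$$
Applying (2) again, we get $\mathrm{out}(P^+,F_i)\le\delta$. By Proposition 4.2 there is a face $F_{i+1}$ with $\mathrm{out}(P^-,F_{i+1})\le\beta/4$. Let $n_1$ and $n_2$ be the numbers of positions in the first and second halves of $P^-$ that hold constraints outside $F_{i+1}$. Then $n_1+n_2\le\beta N/2$. Every nonblank position of $A_{i+1}$ has retained at least half of its copies, so
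$$\mathrm{out}(A_{i+1},F_{i+1})+\mathrm{out}(M_{i+1},F_{i+1})\le\frac{2n_1+n_2}N\le\beta.$$
This proves (3).

Since $|A_q|<1/\beta$, the face $F_q$ contains every constraint in $A_q$, and in particular it contains $S$. Finally,
$$\mathrm{out}(L,F_q)\le\beta+2\theta q\le\beta+\epsilon\delta\Lambda/4\le\epsilon.\qquad∎$$

Note the role of step (b). Step (a) alone would let the fraction of candidates outside a face grow by a factor $1/\gamma$ in each iteration. Step (b) restores the bound $\beta$, possibly for a different face, and its losses accumulate only additively.

## 5. The general algorithm

### 5.1 Finding a basis with few violators

**Proposition 5.1.** *Given a list $L$ of length $N$, one can find a set $B$ of at most $d$ constraints whose violators occupy at most $\delta N$ positions of $L$. This takes $O(\log_r n)$ rounds and time $n\Lambda^{O(1)}$.*

*Proof:* Let $\epsilon_{d+1}=\delta$ and $\epsilon_{j-1}=\epsilon_j^2\delta^3/128$ for $j=d+1,\ldots,1$. Each $1/\epsilon_j$ is $\Lambda^{O(1)}$.

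We choose sets $S_1,\ldots,S_{d+1}$ in turn. At stage $j$, let $\mathcal C_j$ consist of the union $S_1\cup\cdots\cup S_{j-1}$ and the $j-1$ unions obtained from it by omitting one term. Let $S_j$ be the set given by Proposition 4.3 for $\mathcal C_j$, $L$ and $\epsilon_j$. Finally, let $B$ be a basis of $U=S_1\cup\cdots\cup S_{d+1}$. The bounds on rounds and time are immediate.

For $C\subseteq H$ and $j=0,\ldots,d+1$, define
$$\omega_j(C)=\min\{w(C\cup F)\mid F\subseteq H,\ \mathrm{out}(L,F)\le\epsilon_j\}.$$
Let $j\ge1$ and $C\in\mathcal C_j$. Part (i) of Proposition 4.3, with threshold $t=w(C\cup S_j)$, gives
$$\omega_j(C)\le w(C\cup S_j).\tag{4}$$
Part (ii), with threshold $t=\omega_{j-1}(C)$, gives
$$\omega_j(C\cup S_j)\le\omega_{j-1}(C).\tag{5}$$

Since $|B|\le d$, there is an index $i$ such that $B$ lies in the union of the sets $S_j$ with $j\ne i$. For $j=i,\ldots,d+1$, let $U_j$ be the union of the sets $S_l$ with $l\le j$ and $l\ne i$. Then $U_i\in\mathcal C_i$. For $j>i$ we have $U_{j-1}\in\mathcal C_j$ and $U_j=U_{j-1}\cup S_j$. Using (5) for $j=d+1,\ldots,i+1$ and then (4), we obtain
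$$\omega_{d+1}(U_{d+1})\le\cdots\le\omega_i(U_i)\le w(U_i\cup S_i)\le w(U)=w(B).$$
So there is a set $F$ with $\mathrm{out}(L,F)\le\delta$ and $w(U_{d+1}\cup F)\le w(B)$. Since $B\subseteq U_{d+1}$, no element of $F$ violates $B$. ∎

### 5.2 Reweighting the constraints

What remains is Clarkson's iteration [10]. The use of a large multiplier to save rounds is also known (see, e.g., [6]).

**Proposition 5.2.** *A basis of $H$ can be found in $O((\log_r n)^2)$ rounds and time $n\Lambda^{O(1)}$.*

*Proof:* Keep a weight $\mu(h)$ for each constraint, initially 1. In each iteration, form a list in which $h$ appears $\lceil n\mu(h)/\mu(H)\rceil$ times. This takes at most $2n$ positions, and we pad the list to length $N$. Find $B$ by Proposition 5.1, and test all the constraints against it. If $V(B)=\emptyset$, then $B$ is a basis of $H$ by Proposition 2.3(ii), and we stop. Otherwise, multiply the weight of every violator by $r$.

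The violators occupy at least $n\mu(V(B))/\mu(H)$ positions, so before the multiplication
$$\frac{\mu(V(B))}{\mu(H)}\le\frac{\delta N}n<4\delta\le\frac1{4dr}.$$
After $T$ unsuccessful iterations, the total weight is therefore at most $ne^{T/(4d)}$. On the other hand, by Proposition 2.3(iii), each of these iterations multiplies the weight of some element of a fixed basis of $H$. One of its elements thus has weight at least $r^{T/d}$. It follows that $T(\ln r-1/4)\le d\ln n$, and so $T\le2d\log_rn$. In particular, the weights never exceed $n^2$. The claim now follows from Proposition 5.1. ∎

**Theorem 5.3.** *For every fixed $d$ there is a constant $c$ such that every LP-type problem with $n$ constraints and dimension at most $d$ can be solved deterministically with $O(n\log^cn)$ violation tests and other operations.*

*Proof:* Apply Proposition 5.2 with $r=2$. ∎

**Remark 5.4.** The exponent $c$ is dominated by $c_1$, and our proof gives $c=2^{O(d^2\log(2d))}$, where the implied constant is absolute. At least $n-1$ tests are needed already for $d=1$. We do not know whether $O(n)$ tests always suffice. Also, Clarkson's algorithm extends to violator spaces [13], which need not admit an order on values. Our proof uses that order, and does not cover violator spaces with cycles.

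## 6. The problem of parallel implementation

We consider two models. In the first, as in Valiant's comparison model [22] and its extension in [2], only the rounds of tests are counted, and a central processor decides between rounds which tests come next.

**Theorem 6.1.** *For every fixed $d$ there is a constant $c$ such that, for every integer $2\le r\le n$, an LP-type problem with $n$ constraints and dimension at most $d$ can be solved deterministically in $O((\log n/\log r)^2)$ rounds with a total of $O(n(r\log n)^c)$ violation tests. In particular:*

(i) *for every fixed $\epsilon>0$, a constant number of rounds suffices with $O(n^{1+\epsilon})$ tests;*

(ii) *$O((\log\log n)^2)$ rounds suffice with $n^{1+O(1/\log\log n)}$ tests.*

*Proof:* The general statement is Proposition 5.2. For (i) take $r=\lceil n^{\epsilon/(2c)}\rceil$, assuming $\epsilon\le1$. For (ii) take $r=\lceil n^{1/\log\log n}\rceil$, assuming $n\ge4$. ∎

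Finding the maximum of $n$ keys is an LP-type problem of dimension 1, in which a violation test is a comparison. It requires $n^{1+\Omega(1)}$ comparisons in any constant number of rounds [22], so the factor $n^\epsilon$ in (i) cannot be replaced by $n^{o(1)}$.

The second model is the CREW-PRAM, in which each processor can make a violation test in one step and all other computation is counted too. The only step that needs attention is skimming, where the test sets were processed one after another. We use a result of Luby [17]: a graph with $v$ vertices, $e$ edges and maximum degree $\Delta$ can be properly colored with $\Delta+1$ colors, deterministically, in $(\log v)^{O(1)}$ time on a CREW-PRAM with $O(v+e)$ processors.

**Theorem 6.2.** *For every fixed $d$, an LP-type problem with $n$ constraints and dimension at most $d$ can be solved deterministically in $(\log n)^{O(1)}$ time on a CREW-PRAM with $n$ processors and unit-cost violation tests.*

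*Proof:* Take $r=2$. In every call of Proposition 4.2, the quantities $\Lambda$, $1/\gamma$ and $1/\eta$ are then poly-logarithmic in $n$. Each test set is listed by its own processor in poly-logarithmic time.

Join two test sets by an edge if they share a block. This graph is found by sorting the pairs (block, test set). By Theorem 3.3(i), its maximum degree is at most $(\lambda\eta^{-c_0})^2$, which is poly-logarithmic. Color the graph, and process the color classes in turn. The test sets of one class are disjoint, so they can be processed simultaneously, one processor for each. The result is that of a sequential order, and Proposition 4.2 allows any order.

The remaining steps are copying, counting, packing the selected entries, updating weights, and computing bases of sets of poly-logarithmic size. They take poly-logarithmic time using prefix sums. There are $O(\log^2n)$ skimming calls in all. Hence the algorithm runs in poly-logarithmic time on $n(\log n)^{O(1)}$ processors, which $n$ processors simulate with a poly-logarithmic slowdown. ∎

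## References

[1] M. Ajtai, J. Komlós, W. L. Steiger, and E. Szemerédi, "Optimal parallel selection has complexity $O(\log\log N)$," *J. Comput. Sys. Sci.* **38** (1989) 125–133.

[2] M. Ajtai and N. Megiddo, "A deterministic poly(log log $N$)-time $N$-processor algorithm for linear programming in fixed dimension," *SIAM J. Comput.* **25** (1996) 1171–1195.

[3] N. Alon, G. Kalai, J. Matoušek, and R. Meshulam, "Transversal numbers for hypergraphs arising in geometry," *Adv. Appl. Math.* **29** (2002) 79–101.

[4] N. Alon and N. Megiddo, "Parallel linear programming in fixed dimension almost surely in constant time," *J. ACM* **41** (1994) 422–434.

[5] N. Amenta, "Helly-type theorems and generalized linear programming," *Discrete Comput. Geom.* **12** (1994) 241–261.

[6] S. Assadi, N. Karpov, and Q. Zhang, "Distributed and streaming linear programming in low dimensions," arXiv:1903.05617, 2019.

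[7] L. Barba, M. Milatz, J. Nummenpalo, and A. Thomas, "Deterministic algorithms for unique sink orientations of grids," in: Proc. COCOON, Lecture Notes in Computer Science 9797, 2016, pp. 357–369.

[8] T. M. Chan, "Improved deterministic algorithms for linear programming in low dimensions," *ACM Trans. Algorithms* **14** (2018), Article 30.

[9] B. Chazelle and J. Matoušek, "On linear-time deterministic algorithms for optimization problems in fixed dimension," *J. Algorithms* **21** (1996) 579–597.

[10] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *J. ACM* **42** (1995) 488–499.

[11] J. Fox, M. Gromov, V. Lafforgue, A. Naor, and J. Pach, "Overlap properties of geometric expanders," *J. Reine Angew. Math.* **671** (2012) 49–83.

[12] O. Gabber and Z. Galil, "Explicit constructions of linear-sized superconcentrators," *J. Comput. Sys. Sci.* **22** (1981) 407–420.

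[13] B. Gärtner, J. Matoušek, L. Rüst, and P. Škovroň, "Violator spaces: structure and algorithms," *Discrete Appl. Math.* **156** (2008) 2124–2141.

[14] B. Gärtner and E. Welzl, "A simple sampling lemma: analysis and applications in geometric optimization," *Discrete Comput. Geom.* **25** (2001) 569–590.

[15] M. T. Goodrich, "Fixed-dimensional parallel linear programming via relative $\epsilon$-approximations," in: Proc. 7th ACM-SIAM Symp. on Discrete Algorithms, 1996.

[16] M. Katchalski and A. Liu, "A problem of geometry in $R^n$," *Proc. Amer. Math. Soc.* **75** (1979) 284–288.

[17] M. Luby, "Removing randomness in parallel computation without a processor penalty," *J. Comput. Sys. Sci.* **47** (1993) 250–286.

[18] J. Matoušek, M. Sharir, and E. Welzl, "A subexponential bound for linear programming," *Algorithmica* **16** (1996) 498–516.

[19] N. Megiddo, "Linear programming in linear time when the dimension is fixed," *J. ACM* **31** (1984) 114–127.

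[20] M. Sharir and E. Welzl, "A combinatorial bound for linear programming and related problems," in: Proc. STACS, Lecture Notes in Computer Science 577, 1992, pp. 569–579.

[21] X. Sun, J. Zhang, and Z. Zhang, "A linear algorithm for finding the sink of unique sink orientations on grids," arXiv:1709.08436, 2017.

[22] L. G. Valiant, "Parallelism in comparison problems," *SIAM J. Comput.* **4** (1975) 348–355.
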